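# A sharp threshold for the strength of multi-row cuts on random tableaux

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rows of a simplex tableau are needed to improve on Gomory's one-row cuts. The model is $\min\{\sum_j s_j : f+Rs\in\mathbb Z^m,\ s\in\mathbb R^n_+\}$, where $R$ has independent standard Gaussian entries, $f$ is uniform, and $n^\nu\le m\le n$ for a fixed $\nu>0$. We show that the bound given by $t$ rounds of all $k$-row cuts has a sharp threshold at $kt=\log_2 n$. With high probability, if $kt\le(1-\varepsilon)\log_2 n$, the bound is $\sqrt{\pi/8}+o(1)$, which one round of Gomory cuts already attains. If $kt\ge(1+\varepsilon)\log_2 n$, it is larger by a positive constant depending on $\varepsilon$. For $\log_2 n\le kt\le\min\{m,n^{1/8}\}$, it has order $\sqrt{kt/\log n}$. A version of the first statement holds for arbitrary magnitudes with random signs, at points that are spread over many columns in every row.

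**Keywords** Integer Programming, Multi-row Cuts, Probabilistic Analysis

## 1 Introduction

Gomory's mixed-integer cuts [12] are read from one row of a simplex tableau. Intersection cuts [3] can use several rows at once, and the work of Andersen, Louveaux, Weismantel and Wolsey [1] and of Borozan and Cornuéjols [8] raised the hope that a few more rows would give much better bounds. In the worst case they do. Basu, Bonami, Cornuéjols and Margot [5] showed that two-row cuts can be arbitrarily stronger than split cuts, and Averkov, Basu and Paat [2] extended such comparisons to more rows.

Experiments have been less encouraging. Louveaux and Poirrier [15] built an exact separator for the two-row model. On their instances it raised the average gap closed from about 30% to about 36%, mostly through split cuts, and they left the usefulness of two-row cuts as an open question. They also noted that two rows with disjoint supports yield nothing new, and therefore paired rows with similar supports. Louveaux, Poirrier and Salvagnin [16] went up to fifteen rows and found that the gain may not justify the cost.

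The closest theoretical explanations are the probabilistic analyses of Basu, Cornuéjols and Molinaro [6], Del Pia, Wagner and Weismantel [10], and He, Ahmed and Nemhauser [13]. They show, in different senses, that split cuts compare well with the other cuts of a single two-row model. They do not address the closure over all subsets of rows of a large tableau, the effect of several rounds, or the number of rows at which a gain appears.

We answer these questions for Gaussian tableaux with $n$ equally priced nonbasic variables and between $n^\nu$ and $n$ rows. Our main result, Theorem 1, is that $t$ rounds of $k$-row cuts begin to beat one round of Gomory cuts when $kt$ reaches $(1+o(1))\log_2 n$. In particular, no fixed number of rows and rounds gains anything asymptotically, even with exact separation, all subsets of rows and all bases.

Three further results accompany it. Theorem 2 shows that a common support does not make rows useful if their signs are random and the point to be separated is sufficiently spread. Theorem 3 shows that, on Gaussian tableaux, integer combinations of $n^{o(1)}$ rows do not help while $k(t+1)\le(1-\varepsilon)\log_2 n$. Theorem 4 is a deterministic guarantee in terms of $kt$, for tableaux with moderate entries whose cheap points are far from integral.

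Several ideas are borrowed. Protecting a point by induction over the faces of a cube goes back to Chvátal, Cook and Hartmann [9], and our product weights resemble solutions of the Sherali–Adams hierarchy [19]. Entropy as a measure of progress in a hierarchy appears in Barak, Raghavendra and Steurer [4]. The estimate for relative-entropy balls in Theorem 4 is of the kind given by Kakade, Sridharan and Tewari [14].

Section 2 defines the closures and states the main theorem. Section 3 constructs points that survive many rounds of cuts, and Section 4 constructs the cuts that eventually remove them. Appendix A collects two probabilistic tools.

## 2 The $k$-row closure and its threshold

Let $f\in(0,1)^m$ and $R=(r_{ij})\in\mathbb R^{m\times n}$, with rows $R_i$. Write $x(s)=f+Rs$ and $|s|=\sum_j s_j$. We study the problem
$$\min\{|s| : x(s)\in\mathbb Z^m,\ s\in\mathbb R^n_+\},\tag{1}$$
whose linear relaxation has value $0$.

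**Definition 1.** *Let $P_k^0=\mathbb R^n_+$ and*
$$P_k^{t+1}=\bigcap_{|I|\le k}\overline{\operatorname{conv}}\{s\in P_k^t : x_I(s)\in\mathbb Z^I\},$$
*where $I$ ranges over sets of rows. We set $z(k,t)=\inf\{|s| : s\in P_k^t\}$.*

The set $P_1^1$ is described by $s\ge0$ and the Gomory cuts
$$\sum_j\max\Big\{\frac{r_{ij}}{1-f_i},\,-\frac{r_{ij}}{f_i}\Big\}s_j\ge1 .\tag{2}$$
The set $P_k^1$ is the intersection of the closed hulls of all $k$-row models, and $z(m,1)$ is the value of (1). Later rounds allow every cut that uses the integrality of $k$ variables, whether or not it comes from a basis. Thus $t$ outer iterations of Algorithm 3 in [15] give a bound of at most $z(2,t)$.

**Definition 2.** *Fix $\nu\in(0,1)$. A* Gaussian tableau *has $n^\nu\le m\le n$, standard normal entries $r_{ij}$, and $f_i$ uniform in $(0,1)$, all independent.*

"With high probability" (w.h.p.) means with probability tending to $1$. We write $\mu=\sqrt{2/\pi}=\mathbb E|r_{ij}|$ and $z_0=1/(2\mu)=\sqrt{\pi/8}$.

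**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\rho>0$ such that, w.h.p., a Gaussian tableau satisfies the following for all $1\le k\le m$ and $t\ge1$.*

*(a) If $kt\le(1-\varepsilon)\log_2 n$, then $z(k,t)=z_0+o(1)$, uniformly in $k$ and $t$.*

*(b) If $kt\ge(1+\varepsilon)\log_2 n$, then $z(k,t)\ge z_0+\rho$.*

*(c) We have $z(k,t)\ge\frac1{205}\sqrt{\min\{kt,m\}/\ln n}$. If $\log_2 n\le kt\le n^{1/8}$, then also $z(k,t)\le3\sqrt{kt/\ln n}$.*

The threshold has a simple geometric explanation. When $f_i=1/2$, the cut (2) reads $\sum_j|r_{ij}|s_j\ge1/2$, and it is nearly tight at the uniform point of mass $z_0$. Sort the columns by their signs in $k$ such rows. Each of the $2^k$ classes, given mass $z_0$, moves $x_I$ from the center of the unit cube almost to a vertex. So the uniform point is almost a convex combination of feasible points, provided that the classes are well populated.

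Conversely, tightness of the Gomory cuts forces every decomposition to sort the columns in roughly this way. Each row then consumes one of the $\log_2 n$ bits of entropy of the uniform point.

We will often use the following fact. A set $P$ is *upward closed* if $P+\mathbb R^n_+=P$.

**Lemma 1.** *Let $P\subseteq\mathbb R^n_+$ be upward closed, let the rows in $I$ be linearly independent, and let $U$ be an integer matrix with columns indexed by $I$. Then $\overline{\operatorname{conv}}\{s\in P : Ux_I(s)\text{ is integral}\}$ is upward closed. In particular, all $P_k^t$ are upward closed if any $k$ rows are independent.*

*Proof.* Let $s\in P$ with $Ux_I(s)$ integral, and let $u>0$. Since $R_I$ has a right inverse, there are uniformly bounded vectors $v_\lambda$ such that $R_I(\lambda u+v_\lambda)$ is integral. For large $\lambda$, the point $s+\lambda u+v_\lambda$ belongs to the set being convexified. Hence $u$ lies in the recession cone of the closed hull, and this cone is closed. □

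## 3 Points that survive many rounds

In this section $f\in(0,1)^m$ and $\bar s\ge0$ are fixed, and the entries $r_{ij}$ are independent, symmetric and bounded. Put $y_{ij}=r_{ij}\bar s_j$ and $S_i=\sum_j\mathbb E|y_{ij}|$, and assume $S_i>0$. We use $\operatorname{sign}0=0$.

**Definition 3.** *The point $\bar s$ is $d$-*spread *if there are constants $a_{ij}\ge|y_{ij}|/S_i$ with $\max_j a_{ij}\le1/d$ and $\sum_j a_{ij}^2\le1/d$ for every $i$.*

**Definition 4.** *A* rounding *is a family of random variables $u_{ij}\in[0,1]$ such that the pairs $(r_{ij},u_{ij})$ are independent and*
$$\mathbb E u_{ij}=f_i,\qquad\sum_j\mathbb E[y_{ij}u_{ij}]=f_i(1-f_i).$$

We think of $u_{ij}$ as the fraction of column $j$ sent to the side $x_i=1$. For a nonempty $C\subseteq\{0,1\}^m$, define
$$\pi(C)=\sum_{\sigma\in C}\prod_i f_i^{\sigma_i}(1-f_i)^{1-\sigma_i},\qquad W_j(C)=\sum_{\sigma\in C}\prod_i u_{ij}^{\sigma_i}(1-u_{ij})^{1-\sigma_i},$$
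and let $\bar x(C)$ be the barycenter of $C$ under $\pi$. Then $\mathbb EW_j(C)=\pi(C)$ and
$$\sum_j\mathbb E[y_{ij}W_j(C)]=\pi(C)(\bar x_i(C)-f_i).$$
Indeed, both sides are additive in $C$, and for singletons the identity follows from independence and $\mathbb Ey_{ij}=0$. We measure the deviation from this mean by
$$e(C)=\max_i\frac1{S_i}\Big|\sum_j y_{ij}W_j(C)-\pi(C)(\bar x_i(C)-f_i)\Big|.$$

**Definition 5.** *The tableau is $K$-*regular *if, for all $i$ and all $i'\ne i$,*
$$\sum_j|y_{ij}|\ge\frac{3S_i}4,\qquad\Big|\sum_j y_{ij}\operatorname{sign}r_{i'j}\Big|\le\frac{S_i}{4K},\qquad\Big|\sum_j y_{ij}\Big|\le\frac{S_i}{12K^2}.$$

If $\bar s$ is $d$-spread, Hoeffding's inequality bounds the probability that regularity fails by
$$4m^2\exp\big(-d/(288K^4)\big).\tag{3}$$
Regularity lets us repair the error $e(C)$ exactly.

**Lemma 2.** *In a $K$-regular tableau, every set $I$ of at most $K$ rows is linearly independent. Moreover, for every $C$, every $V\ge e(C)$ and every integer $0\le h\le K$, there is a point $s$ with $x_I(s)=\bar x_I(C)$ and*
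$$\bar s_j\big(W_j(C)+8KhV\big)\le\pi(C)s_j\le\bar s_j\big(W_j(C)+8K(h+1)V\big)\quad\text{for all }j.\tag{4}$$

*Proof.* Consider the matrix $B_{ii'}=S_i^{-1}\sum_j y_{ij}\operatorname{sign}r_{i'j}$, for $i,i'\in I$. Its diagonal entries are at least $3/4$, and the absolute values of the other entries in a row sum to at most $1/4$. Hence $B$ is invertible with $\|B^{-1}\|_\infty\le2$, and $R_I$ has full row rank.

Put $v_j=\bar s_j(W_j(C)+4K(2h+1)V)$. As $4K(2h+1)\le12K^2$, the residuals
$$\big(\pi(C)(\bar x_i(C)-f_i)-R_iv\big)/S_i,\qquad i\in I,$$
have absolute value at most $2V$. They therefore equal $Bc$ for some $c$ with $\|c\|_\infty\le4V$. Add $\bar s_j\sum_{i\in I}c_i\operatorname{sign}r_{ij}$ to each $v_j$. This removes the residuals and changes $v_j$ by at most $4KV\bar s_j$. Dividing by $\pi(C)$ gives $s$. □

A *face* is a subset of $\{0,1\}^m$ obtained by fixing some coordinates. We denote their number by $\operatorname{codim}C$.

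**Lemma 3.** *Let the tableau be $K$-regular. Let $V\ge e$ be a function on the faces of codimension at most $K$ such that $V(C_0)+V(C_1)\le V(C)$ whenever fixing one more coordinate splits $C$ into $C_0$ and $C_1$. Then*
$$\big(1+16K^2V(\{0,1\}^m)\big)\,\bar s\in P_k^t\qquad\text{whenever }kt\le K.$$

*Proof.* For $0\le h\le t$, $\operatorname{codim}C\le(t-h)k$ and $|I|\le k$, let $s_h(C,I)$ be the point given by Lemma 2 with $V=V(C)$. We show by induction that $s_h(C,I)\in P_k^h$. For $h=0$, this follows from (4).

Let $h\ge1$ and $|J|\le k$. Split $C$ into the faces $C'$ obtained by also fixing the coordinates in $J$. Each $s_{h-1}(C',J)$ lies in $P_k^{h-1}$ and has integral $x_J$. By (4), the additivity of $W_j$ and the hypothesis on $V$,
$$\sum_{C'}\frac{\pi(C')}{\pi(C)}\,s_{h-1}(C',J)\le s_h(C,I).\tag{5}$$
By Lemma 1, $s_h(C,I)$ belongs to the hull associated with $J$, which completes the induction. Finally, $s_t(\{0,1\}^m,\emptyset)$ is dominated by the point in the statement, since $8K(t+1)\le16K^2$. □

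**Proposition 1.** *Fix $\varepsilon\in(0,1)$, and let $d\to\infty$ with $\ln m\le d^{\varepsilon/5}$. If $\bar s$ is $d$-spread and has a rounding, then w.h.p. $(1+d^{-\varepsilon/5})\bar s\in P_k^t$ for all $k,t$ with $kt\le(1-\varepsilon)\log_2 d$.*

*Proof.* For fixed $C$ and $i$, the variables $X_j=y_{ij}W_j(C)/S_i$ are independent. Since $0\le W_j(C)\le1$, they satisfy $|X_j|\le1/d$ and $\sum_j\mathbb EX_j^2\le\pi(C)/d$. For $0<\delta\le1$ and $L>0$, Lemma 7(a) in Appendix A, with $\lambda=\delta d$, gives
$$e(C)\le\delta\pi(C)+\frac L{\delta d}\tag{6}$$
except with probability $2me^{-L}$.

Take $K=\lfloor(1-\varepsilon)\log_2 d\rfloor$, $\delta=d^{-\varepsilon/4}$ and $L=d^{\varepsilon/4}$. There are at most $(3m)^K$ faces of codimension at most $K$, so w.h.p. (6) holds for all of them. By (3), w.h.p. the tableau is $K$-regular. Lemma 3 applies with
$$V(C)=\delta\pi(C)+2^{K-\operatorname{codim}C}\frac L{\delta d}.$$
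We have $V(\{0,1\}^m)\le2\delta$, and $32K^2\delta\le d^{-\varepsilon/5}$ for large $d$. □

Our first application allows any sparsity pattern and any scaling, subject to the spread condition.

**Theorem 2.** *Let $f\in(0,1)^m$, the magnitudes $|r_{ij}|$ and $\bar s\ge0$ be fixed, and let the signs of the entries be independent and uniform. Assume that, for all $i,j$,*
$$S_i=\sum_{j'}|r_{ij'}|\bar s_{j'}\ge\max\{f_i,1-f_i\},\qquad|r_{ij}|\bar s_j\le S_i/d.$$
*Fix $\varepsilon\in(0,1)$. If $d\to\infty$ and $\ln m\le d^{\varepsilon/5}$, then w.h.p. $(1+d^{-\varepsilon/5})\bar s\in P_k^t$ for all $k,t$ with $kt\le(1-\varepsilon)\log_2 d$.*

*Proof.* The numbers $a_{ij}=|y_{ij}|/S_i$ sum to $1$ in each row, so $\bar s$ is $d$-spread. The variables $u_{ij}=f_i+f_i(1-f_i)\operatorname{sign}(r_{ij})/S_i$ lie in $[0,1]$ and form a rounding. Apply Proposition 1. □

When $f_i=1/2$, the first hypothesis is exactly the Gomory cut (2). For Gaussian entries, the magnitudes provide a better rounding in the other rows.

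**Proposition 2.** *Fix $\varepsilon\in(0,1)$. W.h.p., a Gaussian tableau satisfies*

*(a) $z(k,t)\le z_0+o(1)$ whenever $kt\le(1-\varepsilon)\log_2 n$;*

*(b) $z(k,t)\le3\sqrt{kt/\ln n}$ whenever $\log_2 n\le kt\le n^{1/8}$.*

*Proof.* Condition on $f$. Denote the Gaussian entries by $g_{ij}$, and let $r_{ij}$ be $g_{ij}$ clipped to $[-3\sqrt{\ln n},3\sqrt{\ln n}]$. W.h.p. no entry changes, so we may work with the clipped tableau. For large $n$, every uniform point $\bar s_j=z/n$ is $d$-spread with $d=n/(15\ln n)$.

(a). Choose $q_i$ with $\Pr(g_{ij}\ge q_i)=f_i$, and put $\psi_i=\mathbb E[r_{ij}\mathbf 1(g_{ij}\ge q_i)]$. We claim that, uniformly in $f_i$,
$$\psi_i\ge(1-o(1))f_i(1-f_i)/z_0.\tag{7}$$
By symmetry we may assume $q_i\ge0$. The square $[-q_i,q_i]^2$ contains the disc of radius $q_i$. Comparing their Gaussian measures gives $(1-2f_i)^2\ge1-e^{-q_i^2/2}$, hence
$$\mathbb E[g_{ij}\mathbf 1(g_{ij}\ge q_i)]=\frac{e^{-q_i^2/2}}{\sqrt{2\pi}}\ge\frac{4f_i(1-f_i)}{\sqrt{2\pi}}=\frac{f_i(1-f_i)}{z_0}.$$
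For $q_i\le2$, clipping changes this expectation by a factor $1-o(1)$. For $q_i>2$, we have $\psi_i\ge2f_i\ge f_i/z_0$. This proves (7).

Thus, for some $z=z_0+o(1)$, all the numbers $\alpha_i=f_i(1-f_i)/(z\psi_i)$ are at most $1$. Then $u_{ij}=(1-\alpha_i)f_i+\alpha_i\mathbf 1(g_{ij}\ge q_i)$ is a rounding. Apply Proposition 1 with $\varepsilon/2$.

(b). Put $K=kt$ and $\beta=\sqrt{(\ln n)/K}<1$. Choose $z$ so that $S_i=1/\beta$, which gives $z=(1+o(1))/(\mu\beta)$. Use the rounding $u_{ij}=f_i+\beta f_i(1-f_i)\operatorname{sign}r_{ij}$, and let $\delta=1/(32K^2)$ and $L=n^{1/7}$.

The variables $X_j=y_{ij}W_j(C)/S_i$ satisfy $X_j^2\le W_j(C)^2/(dn)$. Lemma 7(b), with $\lambda=L/(\delta\pi(C))$, gives
$$e(C)\le\delta\pi(C)+\frac L{\delta d}\,Q(C),\qquad Q(C)=\sum_j\frac{W_j(C)^2+\mathbb E[W_j(C)^2]}{2n\,\pi(C)},$$
except with probability $2me^{-L}$. W.h.p. this holds for every $K$ in the stated range and every face of codimension at most $K$. By (3), so does $K$-regularity.

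Let $\chi=1+\beta^2/4$. Since
$$\frac{u_{ij}^2}{f_i}+\frac{(1-u_{ij})^2}{1-f_i}=1+\frac{(u_{ij}-f_i)^2}{f_i(1-f_i)}\le\chi,$$
splitting a face gives $Q(C_0)+Q(C_1)\le\chi Q(C)$. So Lemma 3 applies with
$$V(C)=\delta\pi(C)+\chi^{K-\operatorname{codim}C}\frac L{\delta d}\,Q(C).$$
We have $Q(\{0,1\}^m)=1$, $\chi^K\le n^{1/4}$ and $\delta^2d\ge n^{1/2-o(1)}$. Hence $V(\{0,1\}^m)\le2\delta$ and $2\bar s\in P_k^t$. The claim follows from $2/\mu<3$. □

**Integer nonbasic variables.** The proof of Proposition 2 needs only $m=O(n)$. Suppose that a prescribed constant fraction of the $s_j$ are continuous and the others are integer. Applying the proposition to the continuous columns shows that the upper bound (a) persists, even if every $k$-row model retains the integrality of the nonbasic variables. Lifting therefore does not help below the threshold.

**Aggregated rows.** Define $\widehat P_k^t$ as in Definition 1, but intersect over all conditions $Ux_J(s)\in\mathbb Z^k$, where $|J|\le w$ and $U\in\mathbb Z^{k\times J}$. For $k=1$, this includes all split cuts whose disjunctions involve at most $w$ variables.

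**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $1\le w\le n^{o(1)}$. W.h.p., a Gaussian tableau satisfies $\inf\{|s| : s\in\widehat P_k^t\}=z_0+o(1)$ for all $k,t\ge1$ with $k(t+1)\le(1-\varepsilon)\log_2 n$.*

*Proof.* The lower bound follows from $\widehat P_k^t\subseteq P_1^1$ and (10) below. For the upper bound, take $\bar s$, $d$ and the rounding from Proposition 2(a), and let $K=\max\{w,\lceil\log_2 n\rceil\}$. W.h.p. the tableau is $K$-regular.

Fix one of the $O(\log^2 n)$ pairs $k,t$. Put $\delta=n^{-\varepsilon/4}$, $L=2^kn^{\varepsilon/4}$ and $\xi=L/(\delta d)$, so that $2^{kt}\xi\le\delta$ for large $n$. An *$h$-cell* is a nonempty subset of $\{0,1\}^m$ cut out by at most $(t-h)2^k$ half-spaces, each involving at most $w$ coordinates. There are at most $2^{w^2+1}$ threshold functions of $w$ Boolean variables [17], hence at most $\exp(2^kn^{o(1)})$ cells. W.h.p., (6) holds for all cells and all pairs $k,t$.

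For an $h$-cell $C$ and $|I|\le w$, let $s_h(C,I)$ be given by Lemma 2 with $V=\delta\pi(C)+2^{hk}\xi$. We show that $s_h(C,I)\in\widehat P_k^h$. The case $h=0$ is clear.

For $h\ge1$, fix $J$, $U$ and an inequality $\alpha^Ts\ge\alpha_0$ valid for $\{s\in\widehat P_k^{h-1} : Ux_J(s)\in\mathbb Z^k\}$. By Lemma 1, it suffices to consider $\alpha\ge0$. Take the finitely many points $s_{h-1}(C',J)$ that violate the inequality, and let $\Pi$ be the convex hull of their images under $s\mapsto Ux_J(s)$. By induction and validity, $\Pi$ contains no integer point.

Doignon's theorem [11] states that a finite family of convex sets in $\mathbb R^k$ without a common integer point has a subfamily of at most $2^k$ sets with the same property. Hence there are at most $2^k$ half-spaces that contain $\Pi$ and have no common integer point. Partition $C$ according to the first of them that does not contain $U\sigma_J$. Each nonempty part $C'$ is an $(h-1)$-cell with $U\bar x_J(C')\notin\Pi$, so $s_{h-1}(C',J)$ satisfies the inequality. As there are at most $2^k$ parts, (5) holds. Thus $s_h(C,I)$ satisfies the inequality too.

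Finally, $s_t(\{0,1\}^m,\emptyset)\le(1+32K^2\delta)\bar s=(1+o(1))\bar s$. □

## 4 Cuts that consume entropy

For a nonnegative vector $s$, let $H(s)=\sum_j s_j\ln(|s|/s_j)$. This function is continuous, and $0\le H(s)\le|s|\ln n$ on $\mathbb R^n_+$. Gibbs' inequality states that
$$H(s)\le\sum_j s_j\ln(1/v_j)\qquad\text{whenever }v>0\text{ and }\sum_j v_j\le1.\tag{8}$$
Both lower bounds come from showing that a cheap point which survives many rounds must have large entropy.

**Above the threshold.** Let $D(g,g')=|g|+|g'|-|g+g'|$. For independent standard normal $g,g'$, the mean of $e^{-\lambda D(g,g')}$ tends to $1/2$ as $\lambda\to\infty$. Given $\gamma\in(0,1/10]$, we choose constants in the following order:

- $\lambda\ge1$ such that $\mathbb Ee^{-\lambda D(g,g')}<e^\gamma/2$;
- $\beta=\gamma/(100\lambda)$;
- $k_0\ge200/\gamma$ such that $e^{\gamma k_0}\ge4/\beta$;
- $\eta=\beta\gamma2^{-k_0}$ and $b=1/2-\eta$.

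We use only the rows in $M=\{i : |f_i-1/2|\le\eta\}$.

**Lemma 4.** *W.h.p., a Gaussian tableau has the following properties for all columns $j\ne j'$, with averages and fractions taken over $i\in M$.*

*(a) The average of $|r_{ij}|$ is at most $\mu+\eta$, and that of $r_{ij}^2$ is at most $2$.*

*(b) Each of the conditions $|r_{ij}|\le1/2$ and $|r_{ij}|\ge1$ holds in a fraction at least $0.3$ of the rows.*

*(c) Over the rows with $|r_{ij}|\le1/2$, the average of $|r_{ij'}|$ is at most $\mu+\eta$.*

*(d) The average of $e^{-\lambda D(r_{ij},r_{ij'})}$ is at most $e^\gamma/2$.*

*Proof.* W.h.p. $|M|\ge\eta m$. Each inequality holds strictly in expectation, the probabilities in (b) being $0.38\ldots$ and $0.31\ldots$. By Chernoff bounds, each fails with probability $e^{-\Omega(m)}$; for (c), first condition on a column $j$ satisfying (b). There are $O(n^2)$ conditions and $m\ge n^\nu$. □

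We assume these properties until the end of Proposition 3. For $i\in M$, the cut (2) implies
$$\sum_j|r_{ij}|s_j\ge b.\tag{9}$$
Averaging over $M$ gives $z(1,1)\ge b/(\mu+\eta)$. As $\eta$ can be made arbitrarily small, w.h.p.
$$z(1,1)\ge z_0-o(1).\tag{10}$$

Call $s$ *cheap* if $s\in P_k^1$, $s>0$ and $|s|\le(1+\eta)z_0$. A cheap point satisfies
$$1/2\le|s|\le1,\qquad(\mu+\eta)|s|-b\le3\eta.\tag{11}$$

Fix a cheap point $s$ and put $p=s/|s|$. Draw a *block* $I=(i_1,\dots,i_k)$ of independent uniform rows from $M$. In Lemmas 5 and 6, probabilities refer to this draw only. Define
$$\omega_j=\sum_{l=1}^k|r_{i_lj}|,\qquad D_{jj'}=\sum_{l=1}^kD(r_{i_lj},r_{i_lj'}),\qquad\Delta(s')=\sum_j\omega_js'_j-kb.$$
The affine function $\Delta$ is the total slack of the cuts (9) in the block. Lemma 4 and (11) give
$$\mathbb E\Delta(s)\le3\eta k,\qquad\mathbb Ee^{-\lambda D_{jj'}}\le(e^\gamma/2)^k\quad(j\ne j').\tag{12}$$

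Call $s'\ge0$ *feasible* if $x_I(s')$ is integral. For such a point, $|R_{i_l}s'|\ge b$ for all $l$. Put $\sigma_l=\operatorname{sign}(R_{i_l}s')$, and let $c_j=\sum_l(|r_{i_lj}|-\sigma_lr_{i_lj})$ measure the disagreement of column $j$ with these signs. Then
$$c_j\ge0,\qquad\sum_jc_js'_j\le\Delta(s'),\qquad D_{jj'}\le c_j+c_{j'}.\tag{13}$$

We first show that a cheap point is spread over about $2^k$ columns or more. Call $j$ *heavy* if $p_j>2^{-k}(e^{4\gamma k}-e^{\gamma k})$.

**Lemma 5.** *The heavy columns have total $p$-weight at most $\gamma$.*

*Proof.* Suppose first that $k<k_0$. Average (9) over the rows of $M$ with $|r_{ij}|\le1/2$. By Lemma 4(c), $b\le s_j/2+(|s|-s_j)(\mu+\eta)$. With (11), this gives $(\mu-1/2)s_j\le3\eta$. Hence $p_j\le22\eta<3\gamma2^{-k_0}$, and no column is heavy.

Now let $k\ge k_0$. Call distinct columns $j,j'$ *close* if $D_{jj'}\le2\beta k$. By (12) and Markov's inequality, a given pair is close with probability at most $(e^{2\gamma}/2)^k$. Let $\mathcal U$ be the set of columns $j$ such that

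1. at least $k/4$ of the numbers $|r_{i_lj}|$ are at most $1/2$, and at least $k/4$ are at least $1$;
2. the columns close to $j$ have total $p$-weight at most $\beta p_j$.

By Lemma 4(b) and Chebyshev's inequality, condition 1 fails with probability at most $200/k\le1/4$. A heavy column has $p_j>(e^{3\gamma}/2)^k$, so for it condition 2 fails with probability at most $e^{-\gamma k}/\beta\le1/4$. Each heavy column therefore lies in $\mathcal U$ with probability at least $1/2$. Also, no two columns of $\mathcal U$ are close, since $\beta<1$ and $p>0$.

Let $\mathcal V$ consist of the columns that are close to a member of $\mathcal U$ or have $\omega_j>2k$. We claim that every feasible $s'$ satisfies
$$\frac k8\sum_{j\in\mathcal U}s'_j\le\frac4\beta\,\Delta(s')+\sum_{j\in\mathcal V}\omega_js'_j.\tag{14}$$
Let $\mathcal N=\{j : c_j\le\beta k\}$. By (13), the columns outside $\mathcal N$ carry $s'$-mass at most $\Delta(s')/(\beta k)$, and those in $\mathcal N$ are pairwise close. Hence $\mathcal U\setminus\mathcal N$ contributes at most $\Delta(s')/(8\beta)$ to the left side of (14), and $\mathcal U\cap\mathcal N$ has at most one element $j$. If it has one, then
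$$\frac k8s'_j\le\sum_l\big|\,|r_{i_lj}|s'_j-b\,\big|\le\Delta(s')+\sum_{j'\ne j}\omega_{j'}s'_{j'}.$$
The first inequality follows by pairing the small and large entries from condition 1. The second holds because every slack in (9) is nonnegative at $s'$. A column $j'\ne j$ outside $\mathcal V$ lies outside $\mathcal N$ and has $\omega_{j'}\le2k$. Such columns contribute at most $2\Delta(s')/\beta$ to the last sum. This proves (14).

As $s\in P_k^1$, it satisfies (14) for every block. Condition 2 gives
$$\sum_{j\in\mathcal V}\omega_js_j\le2k\beta|s|+\sum_js_j\,\omega_j\mathbf 1(\omega_j>2k).$$
By Lemma 4(a), $\mathbb E\omega_j\le k$ and $\operatorname{Var}\omega_j\le2k$. Thus $\omega_j\mathbf 1(\omega_j>2k)\le2(\omega_j-\mathbb E\omega_j)^2/k$, which has mean at most $4$. Taking expectations in (14) and using (11) and (12), the weight of the heavy columns is at most
$$384\eta/\beta+32\beta+64/k\le\gamma.\qquad\square$$

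**Lemma 6.** *Let $\kappa=k(\ln2-6\gamma)$. For every cheap $s$ there are a block and an affine function $A$ such that $H(s')\le A(s')$ for all feasible $s'$, and $A(s)\le H(s)-\kappa|s|$.*

*Proof.* For any block, put $Z_j=\sum_{j'}p_{j'}e^{-\lambda D_{jj'}}\le1$ and
$$A(s')=\sum_js'_j\ln(Z_j/p_j)+2\lambda\Delta(s').$$
Let $s'$ be feasible. By (13), $Z_j\ge e^{-\lambda c_j}\sum_{j'}p_{j'}e^{-\lambda c_{j'}}$. Therefore the numbers $v_j=p_je^{-2\lambda c_j}/Z_j$ sum to at most $1$. Now (8) and (13) give $H(s')\le A(s')$.

On the other hand, $A(s)=H(s)+\sum_js_j\ln Z_j+2\lambda\Delta(s)$. If $j$ is not heavy, Jensen's inequality and (12) give
$$\mathbb E\ln Z_j\le\ln\big(p_j+(e^\gamma/2)^k\big)\le-k(\ln2-4\gamma).$$
For heavy $j$ we use $\ln Z_j\le0$. By Lemma 5,
$$\mathbb EA(s)\le H(s)-(1-\gamma)k(\ln2-4\gamma)|s|+6\lambda\eta k\le H(s)-\kappa|s|,$$
since $6\lambda\eta\le\gamma/2\le\gamma|s|$. Some block attains this bound. □

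**Proposition 3.** *Let $z_1=\min\{z_0,z(1,1)\}$. For $t\ge1$, every $s\in P_k^t$ satisfies*
$$1-\frac{z_1}{|s|}\ge\frac\eta{1+\eta}\Big(1-\frac{\ln n}{t\kappa}\Big).$$

*Proof.* Put $\Lambda=t\kappa(1+\eta)/\eta$. We prove for $l=1,\dots,t$ that
$$H(s)-l\kappa|s|+\Lambda(|s|-z_1)\ge0\qquad\text{on }P_k^l.\tag{15}$$
Almost surely $R$ has full row rank, so by Lemma 1 and continuity we may assume $s>0$. If $|s|>(1+\eta)z_0$, then $\Lambda(|s|-z_1)\ge t\kappa|s|$ and (15) holds. Otherwise $s$ is cheap, and we take the block and the function $A$ from Lemma 6.

For $l=1$, the inequality $A\ge0$ holds at all feasible points, hence at $s$. So $H(s)\ge\kappa|s|$, and (15) follows from $|s|\ge z_1$.

For $l>1$, the induction hypothesis shows that the linear inequality
$$A(s')-(l-1)\kappa|s'|+\Lambda(|s'|-z_1)\ge0$$
holds at all feasible points of $P_k^{l-1}$. It therefore holds at $s\in P_k^l$, where it implies (15).

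To conclude, take $l=t$ and use $H(s)\le|s|\ln n$. □

**Growth of the bound.** The next result makes no probabilistic assumption. Its condition on the columns holds, for instance, if all $|r_{ij}|\le1$.

**Theorem 4.** *Consider a tableau in which any $k$ rows are linearly independent and $\frac1m\sum_i\cosh r_{ij}\le2$ for every $j$. Let $T\ge1$ and $0<\delta\le1/2$ be such that*
$$\frac1m\sum_i\operatorname{dist}(x_i(s),\mathbb Z)\ge\delta\qquad\text{for all }s\ge0\text{ with }|s|\le T.\tag{16}$$
*Then, for all $t\ge1$,*
$$z(k,t)\ge T\Big(1-\frac{81\,T^2\ln(n+1)}{\delta^2\,kt}\Big).$$

*Proof.* Put $\lambda=\delta/(9T)$ and $\kappa=k\lambda^2$. Define the affine map $q(s)=(2T-|s|,s_1,\dots,s_n)/(2T)$, with coordinates indexed by $0,\dots,n$. Fix $s>0$ with $|s|<T$, and let
$$A(s')=\sum_{j=0}^nq_j(s')\ln\frac1{q_j(s)}.$$
This affine function is nonnegative on $\mathbb R^n_+$, because $q_0(s)\ge1/2\ge q_j(s)$ for $j\ge1$. Let
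$$\mathcal S=\{s'\ge0 : |s'|\le T,\ A(s')-H(q(s'))\le\kappa\}.$$

We first find a set $I$ of at most $k$ rows such that $x_I$ is nowhere integral on $\mathcal S$. Draw independent uniform rows $i_1,\dots,i_k$ and independent uniform signs $\epsilon_l$. Put $G_j=\sum_l\epsilon_lr_{i_lj}$ and $G_0=0$. Since $\cosh(\lambda r)-1\le\lambda^2(\cosh r-1)$, we have $\mathbb Ee^{\lambda G_j}\le e^{k\lambda^2}$. Apply (8) to $q(s')$, with $v_j$ proportional to $q_j(s)e^{\lambda G_j}$. For $s'\in\mathcal S$, this gives
$$\frac\lambda{2T}\sum_{j\ge1}G_js'_j\le\kappa+\ln\sum_{j\ge0}q_j(s)e^{\lambda G_j}.$$
By Jensen's inequality, $\mathbb E\sup_{s'\in\mathcal S}\sum_jG_js'_j\le4Tk\lambda$. Lemma 8 and (16) now yield
$$\mathbb E\inf_{s'\in\mathcal S}\sum_l\operatorname{dist}(x_{i_l}(s'),\mathbb Z)\ge k\delta-8Tk\lambda>0.$$
So the required set $I$ exists.

We next prove for $l=0,\dots,t$ that
$$H(q(s))+t\kappa|s|/T\ge l\kappa\qquad\text{for all }s\in P_k^l\text{ with }|s|\le T.\tag{17}$$
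This is clear if $l=0$ or $|s|=T$. Otherwise we may assume $s>0$, by Lemma 1 and continuity. Take $A$ and $I$ as above. The linear inequality $A(s')+t\kappa|s'|/T\ge l\kappa$ holds at every $s'\in P_k^{l-1}$ with $x_I(s')$ integral. For $|s'|>T$ this follows from $A\ge0$, and for $|s'|\le T$ it follows from $s'\notin\mathcal S$ and the induction hypothesis. The inequality therefore holds at $s$, where it is (17).

The theorem follows from (17) with $l=t$ and $H(q(s))\le\ln(n+1)$. □

*Proof of Theorem 1.* Part (a) follows from Proposition 2(a), (10) and $z(k,t)\ge z(1,1)$.

For (b), choose $\gamma$ with $(1+\varepsilon)(\ln2-6\gamma)\ge(1+\varepsilon/2)\ln2$. Then $t\kappa\ge(1+\varepsilon/2)\ln n$ in Proposition 3. Its right side is thus at least a positive constant depending only on $\varepsilon$, while $z_1=z_0-o(1)$ by (10).

The upper bound in (c) is Proposition 2(b). For the lower bound we check the hypotheses of Theorem 4. The rows are almost surely independent. W.h.p. all $|r_{ij}|\le3\sqrt{\ln n}$, and on this range $\cosh$ is at most $n^{o(1)}$. Since $\mathbb E\cosh r_{ij}=\sqrt e<2$ and $m\ge n^\nu$, Hoeffding's inequality for the clipped entries gives the condition on the columns.

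For fixed $s$, the variable $\operatorname{dist}(x_i(s),\mathbb Z)$ has mean $1/4$, as $f_i$ is uniform. Put $T_0=\frac1{48}\sqrt{m/\ln(n+1)}$. Lemma 8 and the usual bound on the maximum of Gaussian variables give
$$\mathbb E\sup_{s\ge0,\,|s|\le T_0}\Big(\frac m4-\sum_i\operatorname{dist}(x_i(s),\mathbb Z)\Big)\le2T_0\sqrt{2m\ln(n+1)}\le\frac m{16}.$$
Changing one row changes the supremum by at most $1/2$. By the bounded differences inequality, w.h.p. (16) holds with $\delta=1/8$ for all $T\le T_0$.

Take $T=\frac1{102}\sqrt{\min\{kt,m\}/\ln(n+1)}$. If $T\ge1$, Theorem 4 gives $z(k,t)\ge T/2$. If $T<1$, the same bound follows from (10). For large $n$, this is the lower bound in (c). □

## 5 Conclusion

On Gaussian tableaux with equal costs, rows and rounds enter the threshold only through their product, and the first $(1-\varepsilon)\log_2 n$ units of that product add asymptotically nothing to one round of Gomory cuts. In this model, weak gains from two-row cuts cannot be blamed on the separator, the choice of rows or the choice of bases.

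We report no experiments, and tableaux arising in practice need not have independent rows. For row selection, Theorem 2 suggests looking beyond a common support: at correlated signs, at rows in which few columns carry the current point, or at fractional parts far from $1/2$. We have not determined the exact value of $z(k,t)$ above the threshold, or its order for all $kt>n^{1/8}$. Tableaux with correlated rows, and models that retain bounds on the variables, also remain open.

## A Probabilistic inequalities

The first lemma contains a Bernstein-type bound and a self-normalized bound in the style of Bercu and Touati [7].

**Lemma 7.** *Let $X_j$ be finitely many independent bounded random variables, and let $\lambda,L>0$. In each of the following cases, $|\sum_j(X_j-\mathbb EX_j)|\le L/\lambda+\Gamma$ with probability at least $1-2e^{-L}$:*

*(a) $\Gamma=\lambda\sum_j\mathbb EX_j^2$, provided that all $|X_j|\le1/\lambda$;*

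*(b) $\Gamma=\frac\lambda2\sum_j(X_j^2+\mathbb EX_j^2)$.*

*Proof.* For (a), use $e^x\le1+x+x^2$ on $[-1,1]$. For (b), use $e^{x-x^2/2}\le1+x+x^2/2$ on $\mathbb R$, which holds because the derivative of $\ln(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. In both cases, independence gives
$$\mathbb E\exp\Big(\pm\lambda\sum_j(X_j-\mathbb EX_j)-\lambda\Gamma\Big)\le1.$$
Markov's inequality concludes the proof. □

The second lemma combines the symmetrization and contraction inequalities, applied to the $1$-Lipschitz function $\operatorname{dist}(\cdot,\mathbb Z)$.

**Lemma 8** ([18], Lemmas 26.2 and 26.9)**.** *Let $(f_l,R_l)$, $l=1,\dots,k$, be independent, identically distributed, integrable rows, and let $\epsilon_l$ be uniform signs, independent of each other and of the rows. Put $F_l(s)=\operatorname{dist}(f_l+R_ls,\mathbb Z)$. For every nonempty compact $\mathcal S\subseteq\mathbb R^n$,*
$$\mathbb E\sup_{s\in\mathcal S}\sum_l\big(\mathbb EF_l(s)-F_l(s)\big)\le2\,\mathbb E\sup_{s\in\mathcal S}\sum_l\epsilon_lR_ls.$$
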